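# The Minimax Complexity of Decentralized Bi-Level Reinforcement Learning with a Black-Box Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized bi-level reinforcement learning (RL), a leader optimizes its return against a follower whose learning it cannot control. Existing hypergradient methods need the follower's values or a model of its reward, while generic zeroth-order methods pay for the dimension of the leader's parameter. We determine the complexity of the problem when the follower is a black box and may be suboptimal. Suppose that the leader deploys $K$ policies, observes $N$ episodes, and faces a follower within distance $\zeta$ of its entropy-regularized best response. We prove that the smallest hypergradient norm it can guarantee is

$$\widetilde\Theta\big(N^{-1/5}+K^{-1/3}+\zeta\big).$$

The upper bound is independent of the parameter dimension and of the state and action spaces. It requires no resets, no reward model, and no realizability assumption on a critic. The lower bound holds even when everything except the follower's reward is known. It shows that leading a black-box follower is strictly harder than single-level RL.

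## 1 Introduction

Bi-level RL describes a *leader* that chooses a parameter $\theta\in\mathbb R^d$ and a *follower* that solves the Markov decision process (MDP) induced by this choice:

$$
\begin{aligned}
&\max_{\theta}\ J_L(\theta,g^{\theta\dagger}) &&\text{(Leader)}\\
&\ \text{s.t.}\ \ g^{\theta\dagger}=\operatorname*{argmax}_g J_F(\theta,g). &&\text{(Follower)}
\end{aligned}
$$

In environment design and incentive design, the follower is often an independent agent with its own learning algorithm. The leader must then estimate the *hypergradient*, the total derivative of its objective through the follower's response, from outside.

Kudo et al. (2026) identified two obstacles to doing so at scale. Earlier estimators either revisit the same state many times or become expensive as $d$ grows. Their method, BC-HG, avoids both by using the follower's policy and value function together with an accurate critic for the leader. They left black-box and suboptimal followers open. Kusaka et al. (2026) subsequently treated black-box followers whose reward is linear in known features and identifiable. Without such structure, the best guarantee we know is the generic zeroth-order bound of $O(d^2\epsilon^{-6})$ episodes for an $\epsilon$-stationary point, or $O(d^2\epsilon^{-5})$ with a Lipschitz Hessian (Hikima and Takeda 2025; Chayti et al. 2026).

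We show that both obstacles can be removed without any access to the follower's internals, and we determine the cost. We count *episodes* and also *deployments*, since the follower must adapt again to each new leader policy. For 2-player Markov games (MGs) with smooth policy classes, our results are as follows.

- An $\epsilon$-stationary point can be found with $\widetilde O(\epsilon^{-5})$ episodes and $\widetilde O(\epsilon^{-3})$ deployments, even if the follower makes adversarial errors of size $\widetilde\Theta(\epsilon)$ (Theorem 2). Neither $d$ nor the sizes of the state and action spaces appear.
- All three exponents are optimal, the deployment exponent among leaders that use polynomially many episodes (Theorem 4). Single-level RL needs only $O(\epsilon^{-3})$ episodes under the policy assumptions of our hard instances (Shen et al. 2019).
- If only members of the parametric class can be deployed, as in configurable MDPs, then $O(\epsilon^{-3})$ deployments and a dimension-free polynomial number of episodes still suffice (Theorem 3).

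Our starting point is the formula behind BC-HG. After reordering its sums, all unknown quantities combine into one bounded scalar function that multiplies the leader's own score. The leader cannot observe this function, but it can measure random projections of it by perturbing its policy. We use these measurements to track the function while $\theta$ moves.

## 2 Preliminaries

#### 2-Player Markov Game

We use the model of Kudo et al. (2026). The state space $\mathcal S$ and the action spaces $\mathcal A,\mathcal B$ are standard Borel, and $s_0\sim\rho_0$. At state $s$, the leader draws $a\sim f(\cdot|s)$, the follower draws $b\sim g(\cdot|s,a)$, and the next state follows $p(\cdot|s,a,b)$. The rewards $r_L,r_F$ take values in $[0,1]$. The discount factors satisfy $\gamma_L,\gamma_F\le\gamma$ for some $\gamma\in(0,1)$, and we write $H=1/(1-\gamma)$.

The norm of a function is its supremum norm. The norm of a kernel is the supremum, over its inputs, of its total variation ($L^1$) norm. Vectors and matrices carry the Euclidean and operator norms.

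#### Entropy Regularization

Let $\beta\in(0,1]$ and let $\kappa$ be a probability measure on $\mathcal B$. Given $f$, the follower's optimal values are the unique bounded solution of

$$
V_F(s,a)=\beta\log\!\int e^{Q_F(s,a,b)/\beta}\kappa(\mathrm db),\qquad
Q_F(s,a,b)=r_F(s,a,b)+\gamma_F\,\mathbb E_{s'\sim p,\,a'\sim f}\big[V_F(s',a')\big]. \tag{1}
$$

The best response $g^{f\dagger}$ has density $e^{(Q_F-V_F)/\beta}$ with respect to $\kappa$. A uniform $\kappa$ gives the usual entropy-regularized policy.

Let $Q_L(s,a,b)$ and $V_L(s,a)$ be the leader's values under $(f,g^{f\dagger})$. Their difference $B_L=Q_L-V_L$ is the *Benefit* of Kudo et al. We have $V_F,V_L\in[0,H]$ and $|B_L|\le H$. The leader maximizes

$$
J_L(\theta):=J(f_\theta)+\Phi_L(\theta),\qquad J(f):=\mathbb E_{f,g^{f\dagger}}\Big[\sum_{t\ge0}\gamma_L^t r_L(s_t,a_t,b_t)\Big],
$$

where $\Phi_L$ is a known regularizer. We call a random output $\hat\theta$ *$\epsilon$-stationary* if $\mathbb E\|\nabla J_L(\hat\theta)\|\le\epsilon$.

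**Assumption 1 (Smooth policy class).** *The policy $f_\theta$ has a positive density, twice continuously differentiable in $\theta$, with respect to a fixed reference kernel. There are $G,L\ge1$ such that the score $\psi_\theta=\nabla_\theta\log f_\theta$ satisfies, for all $\theta$ and $s$,*

$$
\mathbb E_{a\sim f_\theta(\cdot|s)}\|\psi_\theta(s,a)\|^2\le G^2,\qquad \mathbb E_{a\sim f_\theta(\cdot|s)}\|\nabla_\theta\psi_\theta(s,a)\|\le L .
$$

*Moreover, $\nabla\Phi_L$ is $L$-Lipschitz, and $\sup\Phi_L-\Phi_L(\theta_0)\le L$ at the initial point $\theta_0$.*

The two moment bounds are standard for single-level policy gradients (Papini et al. 2022; Yuan et al. 2022). Throughout, $C$ denotes a quantity bounded by a fixed polynomial in $H,1/\beta,G,L$. Its value may change from line to line.

#### Black-Box Follower

The leader knows its policy class, $\Phi_L$, and the constants $\gamma_L,\gamma,\beta,G,L$. In a *deployment*, it commits to a stationary policy $f$, which need not belong to the parametric class. The follower then selects a stationary policy $g$. The leader runs any number of independent episodes from $\rho_0$ under $(f,g)$, stops each when it wishes, and observes the states, the actions, and its own rewards.

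**Assumption 2 ($\zeta$-accurate follower).** *In every deployment, $\|g-g^{f\dagger}\|\le\zeta$. Subject to this constraint, $g$ may depend adversarially on $f$ and on the past.*

The objective $J_L$ is always defined by the exact best response.

#### Configurable Markov Decision Process

An MDP with configurable dynamics $p^\theta,\rho_0^\theta$ is an MG in which the leader's action is the next state. The MG state is the previous state-action pair or a start symbol, and $f_\theta$ is $p^\theta$ or $\rho_0^\theta$, respectively. The leader needs to know only the scores of these kernels. Conversely, an MG is a configurable MDP on pairs $(s,a)$. The difference is that, in a configurable MDP, every deployment must be of the form $f_\theta$.

## 3 Related Works

**Hypergradients with Access to the Follower.** HPGD (Thoma et al. 2024), SoBiRL (Yang et al. 2025), and BC-HG (Kudo et al. 2026) use the follower's reward or values. Other recent sample complexity bounds concern algorithms that perform the lower-level updates themselves (Zeng et al. 2026; Saxena et al. 2026). Our leader has neither kind of access.

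**Learning a Model of the Follower.** The closest work on our problem is RE-HG (Kusaka et al. 2026), which combines BC-HG with inverse RL. It recovers a linear follower reward under a rank condition, using known or simulable dynamics. Chen et al. (2023) and Zhang (2026) seek globally optimal commitments against quantal followers, with bounds that depend on a specified model class. We seek stationary points and allow arbitrary bounded rewards and unknown dynamics.

**Zeroth-Order Methods.** Maheshwari et al. (2023) apply random perturbations to Stackelberg games. The closest algorithm to ours is PISO (Chayti et al. 2026). Like SEGA (Hanzely et al. 2018), it corrects a running gradient estimate using random directional measurements. PISO also counts deployments, and it attains $O(d\epsilon^{-2})$ of them with $O(d^3\epsilon^{-6})$ observations. Its estimate is a vector in $\mathbb R^d$, and its correction step has size $O(1/d)$. We use the same correction principle on a function of states and actions, which permits a constant step. Dependence on $d$ has been reduced in other settings through action-space exploration (Vemula et al. 2019), guiding subspaces (Maheswaranathan et al. 2019), and low effective Hessian rank (Malladi et al. 2023).

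**Proof Techniques.** Our critic is built from the compatible features of Sutton et al. (1999). Its analysis combines the least-mean-squares potential (Cesa-Bianchi et al. 1996), a path-length argument (Zinkevich 2003), and high-order finite differences (Fabian 1967). The lower bound draws on hidden-path and chain constructions (Vavasis 1993; Carmon et al. 2020; Arjevani et al. 2023) and on the normalizing sum of Shtarkov (1987). Those chain constructions do not apply directly, because our leader knows the parameterization and may query outside it.

## 4 Proposed Approach

### 4.1 Hypergradient as a Regression Target

For a trajectory generated by $f_\theta$ and its best response, define

$$
X_t:=\gamma_L^tV_L(s_t,a_t)+\frac{V_F(s_t,a_t)}{\beta}\sum_{k<t}\gamma_L^k\gamma_F^{t-k}B_L(s_k,a_k,b_k).
$$

Let $\tau$ be an independent random time with $\Pr(\tau=t)=\pi_t:=(t+1)\gamma^t/H^2$. Then $\mathbb E[\tau+1]\le2H$, and $|X_t|\le Z\pi_t$ for $Z:=H^4/\beta$. Let $\mu_\theta$ be the law of $(s_\tau,a_\tau)$, and set

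$$
z_\theta(s,a):=\mathbb E\big[X_\tau/\pi_\tau\mid s_\tau=s,\ a_\tau=a\big]\in[-Z,Z].
$$

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) $\nabla_\theta J(f_\theta)=\int z_\theta\psi_\theta\,\mathrm d\mu_\theta$.*

*(b) $|J(f_{\theta+v})-J(f_\theta)-\langle\nabla_\theta J(f_\theta),v\rangle|\le C\|v\|^2$ for all $\theta,v$.*

*(c) For every measurable $q:\mathcal S\times\mathcal A\to[-Z,Z]$, the quantity*

$$
\mathcal E_\theta(q):=\int\big[(q-z_\theta)^2-z_\theta^2\big]\,\mathrm d\mu_\theta
$$

*is $C$-Lipschitz in $\theta$ and bounded in absolute value by $3Z^2$.*

Part (a) is the MG hypergradient of Kudo et al. with the order of summation exchanged. Part (c) lets us reuse a critic $q$ after $\theta$ changes, even though the target, the sampling distribution, and the scores all change with it. All proofs are in Appendix A.

### 4.2 Implementation

Fix an integer $\ell\ge1$, and set

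$$
\varrho:=\frac{\beta}{40H^3},\qquad M:=4G\sqrt\ell,\qquad \delta:=\frac{\varrho}{4M}.
$$

For $v\in\mathbb R^d$, let $h=\langle v,\psi_\theta\rangle$ and $\nu(s)=\mathbb E_{a\sim f_\theta(\cdot|s)}[h(s,a)^2]$. Let $\tilde h,\tilde\nu$ equal $h,\nu$ at states where $\nu\le M^2$, and zero elsewhere. For real $x$, define the *probe*

$$
f_\theta^{v,x}(a|s):=f_\theta(a|s)\,\frac{\big(1+x\delta\tilde h(s,a)/2\big)^2}{1+x^2\delta^2\tilde\nu(s)/4}. \tag{2}
$$

This is a policy because the score has mean zero.

An episode stopped at an independent time $t$, drawn with probability $(1-\gamma_L)\gamma_L^t$, gives the unbiased return estimate $r_L(s_t,a_t,b_t)/(1-\gamma_L)\in[0,H]$. For each $j$ with $1\le|j|\le\ell$, the leader deploys $f_\theta^{v,j/\ell}$ and averages $n$ such estimates to obtain $\bar R_j$. It then forms

$$
Y:=\frac1\delta\sum_{1\le|j|\le\ell}\omega_j\bar R_j,\qquad \omega_j:=\frac{(-1)^{j+1}\,\ell\,(\ell!)^2}{j\,(\ell-j)!\,(\ell+j)!}. \tag{3}
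$$

This central difference estimates $\langle v,\nabla_\theta J(f_\theta)\rangle$.

> **Algorithm 1: Probed-Critic HyperGradient (PC-HG)**
>
> Given $T,n,\ell$, set $q_0=0$, $\eta=1/(12G^2)$, and $\alpha=T^{-2/3}$. For $i=0,\dots,T-1$:
>
> 1. Deploy $f_{\theta_i}$ and run $n$ episodes, stopped at independent copies of $\tau$. Let $\widehat\nabla_i$ be the average of $q_i\psi_{\theta_i}$ over their final state-action pairs.
> 2. Draw $v_i\sim\mathcal N(0,I_d)$ and measure $Y_i$ by (3).
> 3. Set $q_{i+1}=\operatorname{clip}_{[-Z,Z]}\big(q_i+\eta\,(Y_i-\langle v_i,\widehat\nabla_i\rangle)\,\langle v_i,\psi_{\theta_i}\rangle\big)$.
> 4. Set $u_i=\widehat\nabla_i+\nabla\Phi_L(\theta_i)$ and $\theta_{i+1}=\theta_i+\alpha u_i/\|u_i\|$, taking no step if $u_i=0$.
>
> Output $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

The critic is stored as its list of updates, so one evaluation of $q_i$ takes $i$ score evaluations. The algorithm never uses the follower's actions.

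### 4.3 Convergence for 2-Player Markov Games

**Theorem 2 (Upper bound).** *Suppose that Assumptions 1 and 2 hold, and let $K\ge1$ and $N\ge3$. With suitable $T,n,\ell$, Algorithm 1 uses at most $K$ deployments and $N$ episodes, each of expected length at most $2H$, and*

$$
\mathbb E\|\nabla J_L(\hat\theta)\|\le C(\log N)^{5/2}\big(N^{-1/5}+K^{-1/3}+\zeta\big).
$$

The dimension disappears because $\langle v,\psi_\theta\rangle$ has expected squared $L^2(\mu_\theta)$ norm at most $G^2$, although $\mathbb E\|v\|^2=d$. The exponents arise as follows. The parameter travels a total distance of order $1/\epsilon$. Each unit of distance costs $\epsilon^{-2}$ measurements to keep the hypergradient estimate accurate. Each measurement costs about $\epsilon^{-2}$ episodes.

### 4.4 Convergence for Configurable MDPs

When the probes (2) are unavailable, we perturb $\theta$ within the span of a few sampled scores.

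**Theorem 3 (Parametric deployments).** *Suppose that Assumption 1 holds and $\zeta=0$. For every $\epsilon\in(0,1]$, a variant of Algorithm 1 that deploys only policies of the form $f_\theta$ finds an $\epsilon$-stationary point with at most $C\epsilon^{-3}$ deployments and $C\epsilon^{-11}$ episodes.*

The next theorem shows that this deployment count is optimal up to a logarithm. We do not claim that the episode count is optimal.

## 5 Lower Bound

**Theorem 4 (Lower bound).** *Let $\gamma_L=\gamma_F=1/2$, $\beta=1/4$, and $G=L=1$. There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$, $N\ge3$, and $\zeta\in[0,1]$, and consider any randomized adaptive leader that uses at most $K$ deployments and $N$ episodes. Then there is an instance with finite state and action spaces, satisfying Assumptions 1 and 2, on which*

$$
\mathbb E\|\nabla J_L(\hat\theta)\|\ge c_0\big(N^{-1/5}+(K\log N)^{-1/3}+\zeta\big).
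$$

*This holds even if the leader is told the whole game except $r_F$, and even if the two bounds on the score in Assumption 1 are required to hold pointwise.*

**Task Description.** The follower decides whether to participate, and the leader is paid if it does. The decision depends on the follower's expected reward under the deployed policy, and it is the only informative part of an episode. That reward encodes $m\asymp1/\epsilon$ secret codewords, each carrying $\Theta(m^2)$ bits. A policy can probe a codeword effectively only if it correlates with a sign pattern indexed by all the earlier ones.

**Source of the Exponents.** We construct a policy class in which every point with a sufficiently small hypergradient reveals all $\Theta(m^3)$ bits. One deployment provides $O(\log N)$ bits. Moreover, $N$ episodes provide only $O(\sqrt{mN}+m\log(mN))$ bits, however they are allocated. Hence $K\gtrsim m^3/\log N$ and $N\gtrsim m^5$.

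## 6 Conclusion

We determined, up to logarithms, the episodes, deployments, and follower accuracy needed to reach a stationary point against a black-box follower. Access to the follower's values, repeated state visits, and a low-dimensional parameter are all unnecessary.

The rates are optimal among dimension-free guarantees. Our hard instances have $d\asymp\epsilon^{-3}$, and better bounds are possible for small $d$. The sharp dependence on $H$ and $\beta$ remains open, as does the optimal episode count for parametric deployments.

## A Proofs

### A.1 Preliminaries

Kernels act on functions by integration. For example, $(fV)(s)=\int V(s,a)f(\mathrm da|s)$. We write $h\cdot f$ for the kernel $h(s,a)f(\mathrm da|s)$.

Replacing one kernel at a time shows that, from any common initial condition, the laws of the history through time $t$ under $(f,g)$ and $(f',g')$ differ in norm by at most

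$$
(t+1)\big(\|f-f'\|+\|g-g'\|\big). \tag{4}
$$

**Lemma 1.** *Fix a policy $f$. The map $\Delta\mapsto J(f+\Delta)$ extends to a holomorphic function on the ball $\|\Delta\|<\varrho$ of complex kernels, bounded by $3H$. If $f+\Delta$ is a policy in this ball, then its follower value $V_F$ and its best response differ from those of $f$ by at most $2H^2\|\Delta\|$ and $8H^2\|\Delta\|/\beta$, respectively.*

*Proof.* Let $g=g^{f\dagger}$. For a complex function $u$ on $\mathcal S$ with $y:=\|u\|/\beta<1/4$, define

$$
\Lambda(u):=\beta\log\big(g\,e^{\gamma_Fpu/\beta}\big),\qquad g_u:=\frac{e^{\gamma_Fpu/\beta}}{g\,e^{\gamma_Fpu/\beta}}\cdot g .
$$

The argument of the logarithm is within $e^y-1<1/3$ of $1$, so both maps are holomorphic. Moreover,

$$
\Lambda(0)=0,\qquad D\Lambda(u)=\gamma_Fg_up,\qquad \|g_u-g\|\le\frac{2(e^y-1)}{2-e^y}\le4y .
$$

Consider the equation

$$
u=\Delta V_F+(f+\Delta)\Lambda(u) \tag{5}
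$$

on the ball $\|u\|\le\beta/(20H)$. There, both $\|g_u\|$ and $\|f+\Delta\|$ are at most $1+1/(5H)$. The right side of (5) therefore has Lipschitz constant at most

$$
\gamma\big(1+1/(5H)\big)^2\le1-1/(2H).
$$

It maps the ball into itself, because $\|\Delta V_F\|\le H\varrho=\frac1{2H}\cdot\frac{\beta}{20H}$. Thus (5) has a fixed point with $\|u\|\le2H^2\|\Delta\|$. This fixed point is holomorphic in $\Delta$, being a uniform limit of holomorphic Picard iterates.

Now define

$$
J(f+\Delta):=\rho_0\sum_{t\ge0}\big(\gamma_L(f+\Delta)g_up\big)^t(f+\Delta)g_ur_L . \tag{6}
$$

The series converges uniformly and is bounded by $2H(6/5)^2\le3H$. If $f+\Delta$ is a policy, then $u$ is real, and (5) shows that $V_F+\Lambda(u)$ and $Q_F+\gamma_Fpu$ solve (1) for that policy. Hence $g_u$ is its best response and (6) is its return. The last two bounds follow from $\|\Lambda(u)\|\le\|u\|$ and $\|g_u-g\|\le4\|u\|/\beta$. ∎

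### A.2 Proof of Theorem 1

Write $f=f_\theta$ and $g=g^{f\dagger}$. Let a dot denote the derivative at $f$ in direction $\Delta$. Equation (5) gives $\dot u=\Delta V_F+\gamma_Ffgp\,\dot u$. Since $\dot Q_F=\gamma_Fp\dot u$,

$$
\dot Q_F(s_k,a_k,b_k)=\mathbb E\Big[\sum_{t>k}\gamma_F^{t-k}(\Delta V_F)(s_t)\,\Big|\,s_k,a_k,b_k\Big].
$$

Also, $\dot g=\beta^{-1}(\dot Q_F-g\dot Q_F)\cdot g$. The Boltzmann covariance trick of Kudo et al. turns this into $\dot gQ_L=\beta^{-1}g(B_L\dot Q_F)$. Differentiating (6) thus gives

$$
DJ(f)[\Delta]=\mathbb E\sum_{k\ge0}\gamma_L^k\Big[(\Delta V_L)(s_k)+\beta^{-1}(B_L\dot Q_F)(s_k,a_k,b_k)\Big].
$$

Take $\Delta=h\cdot f$ with $\|h\cdot f\|<\infty$. Substituting $\dot Q_F$ and exchanging the absolutely convergent sums, we obtain

$$
DJ(f)[h\cdot f]=\mathbb E\sum_{t\ge0}X_t\,h(s_t,a_t)=\int z_\theta h\,\mathrm d\mu_\theta . \tag{7}
$$

*Parts (a) and (b).* We have $\nabla f_\theta=\psi_\theta f_\theta$ and $\nabla^2f_\theta=(\psi_\theta\psi_\theta^\top+\nabla\psi_\theta)f_\theta$. Taylor's formula with integral remainder yields

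$$
\|f_{\theta+v}-f_\theta\|\le G\|v\|,\qquad \big\|f_{\theta+v}-f_\theta-\langle v,\psi_\theta\rangle\cdot f_\theta\big\|\le\tfrac12(G^2+L)\|v\|^2. \tag{8}
$$

In particular, the score has mean zero.

Lemma 1 and Cauchy's estimates give $\|DJ(f)\|\le3H/\varrho$ and, for $\|\Delta\|\le\varrho/2$,

$$
|J(f+\Delta)-J(f)-DJ(f)[\Delta]|\le C\|\Delta\|^2 .
$$

For policies $f+\Delta$ with $\|\Delta\|>\varrho/2$, the same inequality follows from $0\le J\le H$ after enlarging $C$. Combining it with (7) and (8) proves (a) and (b).

*Part (c).* The bound $3Z^2$ is immediate. By this bound and (8), it suffices to treat $\varepsilon:=\|f_\theta-f_{\theta'}\|<\varrho$. We have

$$
\mathcal E_\theta(q)=\sum_{t\ge0}\mathbb E\big[\pi_t\,q(s_t,a_t)^2-2X_t\,q(s_t,a_t)\big].
$$

When $\theta$ is replaced by $\theta'$, Lemma 1 shows that $V_F$ and the best response change by at most $C\varepsilon$. By (4), so do $Q_L$, $V_L$, and $B_L$. Hence the $t$-th integrand, viewed as a function of the history, changes by at most $C\pi_t\varepsilon$. This integrand is bounded by $3Z^2\pi_t$, and the law of the history changes by at most $C(t+1)\varepsilon$. Summing over $t$ and using $\sum_t(t+1)\pi_t\le2H$ gives a total change of at most $C\varepsilon\le C\|\theta-\theta'\|$. ∎

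### A.3 Proof of Theorem 2

We abbreviate $\nabla J=\nabla_\theta J(f_\theta)$ and let $\Sigma=\int\psi_\theta\psi_\theta^\top\mathrm d\mu_\theta$, so that $\operatorname{tr}\Sigma\le G^2$. For $v\sim\mathcal N(0,I_d)$ and a fixed vector $e$,

$$
\mathbb E\big[\langle v,e\rangle^2\,v^\top\Sigma v\big]=\|e\|^2\operatorname{tr}\Sigma+2e^\top\Sigma e\le3G^2\|e\|^2,\qquad \mathbb E(v^\top\Sigma v)^2\le3G^4 . \tag{9}
$$

For a random variable $\xi$ generated during an iteration, define the weighted $L^2$ norm

$$
\|\xi\|_*^2:=\mathbb E\big[\xi^2(1+v^\top\Sigma v)\big],
$$

where the expectation is conditional on the history before that iteration. We first prove two lemmas.

**Lemma 2.** *The measurement (3) satisfies*

$$
\|Y-\langle v,\nabla J\rangle\|_*\le C\ell^{5/2}\big(n^{-1/2}+\zeta+e^{-\ell/2}\big).
$$

*Proof.* Let $\varphi(x)=J(f_\theta^{v,x})$. We bound three sources of error, using $\sum_j|\omega_j|\le2\ell^2$ and $1/\delta\le C\sqrt\ell$.

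*Sampling and follower error.* By (4), the follower's error changes an expected return by at most $H^2\zeta$. Thus, conditionally on $v$,

$$
\mathbb E\big(\bar R_j-\varphi(j/\ell)\big)^2\le H^2/n+H^4\zeta^2 .
$$

By the triangle inequality, replacing every $\bar R_j$ by $\varphi(j/\ell)$ changes $Y$ by at most $C\ell^{5/2}(n^{-1/2}+\zeta)$ in $\|\cdot\|_*$.

*Finite differences.* For complex $x$ with $|x|<2$, put $y=|x|\delta M<\varrho/2$. Expanding (2) gives

$$
\|f_\theta^{v,x}-f_\theta\|\le\frac{y+y^2/2}{1-y^2/4}\le2y<\varrho .
$$

By Lemma 1, $\varphi$ is holomorphic and bounded by $3H$ on this disc. It therefore differs from its Taylor polynomial of degree $2\ell$ by at most $3H4^{-\ell}$ on $[-1,1]$.

The weights $\omega_j$ are the derivatives at zero of the Lagrange basis polynomials for the nodes $j/\ell$, $|j|\le\ell$; the node $0$ has weight zero. They differentiate polynomials of degree at most $2\ell$ exactly. Hence

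$$
\delta^{-1}\Big|\sum_j\omega_j\varphi(j/\ell)-\varphi'(0)\Big|\le C\ell^{5/2}4^{-\ell}.
$$

*Truncation of $h$.* By (7),

$$
\xi:=\varphi'(0)/\delta-\langle v,\nabla J\rangle=\int z_\theta(\tilde h-h)\,\mathrm d\mu_\theta .
$$

The Cauchy–Schwarz and Jensen inequalities give $\xi^4\le Z^4\int\nu^2\,\mathbf 1\{\nu>M^2\}\,\mathrm d\mu_\theta$.

For fixed $s$, the variable $\nu(s)$ is a combination of squared standard normals, with nonnegative weights summing to at most $G^2$. Jensen's inequality gives $\mathbb Ee^{\nu(s)/(4G^2)}\le\sqrt2$. Since $M^2=16G^2\ell$,

$$
\nu^2\,\mathbf 1\{\nu>M^2\}\le Ce^{\nu/(8G^2)}e^{(\nu-M^2)/(8G^2)}=Ce^{-2\ell}e^{\nu/(4G^2)} .
$$

Thus $\mathbb E\xi^4\le Ce^{-2\ell}$. The Cauchy–Schwarz inequality and (9) now give $\|\xi\|_*\le Ce^{-\ell/2}$. ∎

**Lemma 3.** *Run Algorithm 1 with any measurements that satisfy $\|Y-\langle v,\nabla J\rangle\|_*\le\varsigma$ in every iteration. Then*

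$$
\mathbb E\|\nabla J_L(\hat\theta)\|\le C\big(T^{-1/3}+\bar\varsigma\big),\qquad \bar\varsigma:=\varsigma+n^{-1/2}+\zeta .
$$

*Proof.* Fix an iteration, omit its index, and condition on the preceding history. Define

$$
\Gamma:=\int q\psi_\theta\,\mathrm d\mu_\theta,\qquad e:=\nabla J-\Gamma=\int(z_\theta-q)\psi_\theta\,\mathrm d\mu_\theta .
$$

At every state, $q\psi_\theta$ has second moment at most $Z^2G^2$. By (4), the follower's error changes the law of $s_\tau$ by at most $2H\zeta$. Therefore,

$$
\mathbb E\|\widehat\nabla-\Gamma\|^2\le Z^2G^2\big(1/n+4H^2\zeta^2\big). \tag{10}
$$

Write $Y-\langle v,\widehat\nabla\rangle=\langle v,e\rangle+\xi$. Because $v$ is drawn after $\widehat\nabla$, (9) and (10) give $\|\xi\|_*\le C\bar\varsigma$.

*Critic.* Clipping does not increase the pointwise distance to $z_\theta$. The updated critic $q^+$ therefore satisfies

$$
\begin{aligned}
\mathcal E_\theta(q^+)-\mathcal E_\theta(q)
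&\le-2\eta\big(\langle v,e\rangle+\xi\big)\langle v,e\rangle+\eta^2\big(\langle v,e\rangle+\xi\big)^2v^\top\Sigma v\\
&\le-\eta\langle v,e\rangle^2+\eta\xi^2+2\eta^2\big(\langle v,e\rangle^2+\xi^2\big)v^\top\Sigma v .
\end{aligned}
$$

By (9) and $\eta=1/(12G^2)$, the expectation of the right side is at most $-\frac\eta2\|e\|^2+C\bar\varsigma^2$.

By Theorem 1(c), the subsequent step in $\theta$ increases $\mathcal E_\theta(q^+)$ by at most $C\alpha$. Summing over the iterations and using $|\mathcal E_\theta|\le3Z^2$, we obtain

$$
\frac1T\sum_{i<T}\mathbb E\|e_i\|^2\le C\big(1/T+\alpha+\bar\varsigma^2\big). \tag{11}
$$

*Actor.* Let $d_i=\|u_i-\nabla J_L(\theta_i)\|\le\|e_i\|+\|\widehat\nabla_i-\Gamma_i\|$. If $u_i\neq0$, then

$$
\big\langle\nabla J_L(\theta_i),\,u_i/\|u_i\|\big\rangle\ge\|u_i\|-d_i\ge\|\nabla J_L(\theta_i)\|-2d_i .
$$

Theorem 1(b) and the smoothness of $\Phi_L$ give

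$$
J_L(\theta_{i+1})\ge J_L(\theta_i)+\alpha\|\nabla J_L(\theta_i)\|-2\alpha d_i-C\alpha^2 ,
$$

which also holds when $u_i=0$. Sum this inequality, and use $\sup J_L-J_L(\theta_0)\le H+L$ together with (10) and (11):

$$
\mathbb E\|\nabla J_L(\hat\theta)\|\le C\Big(\frac1{\alpha T}+\alpha+\sqrt{1/T+\alpha}+\bar\varsigma\Big).
$$

Substituting $\alpha=T^{-2/3}$ proves the lemma. ∎

To prove Theorem 2, take

$$
\ell=\lceil\log N\rceil,\qquad n=\lfloor N^{2/5}\rfloor,\qquad T=\Big\lfloor\frac{\min\{K,N^{3/5}\}}{2\ell+1}\Big\rfloor .
$$

The algorithm makes $(2\ell+1)T$ deployments with $n$ episodes each, so both budgets are met. If $T\ge1$, then $T^{-1/3}\le C\ell^{1/3}(K^{-1/3}+N^{-1/5})$, and Lemmas 2 and 3 give the result.

If $T=0$, output $\theta_0$. In this case $\ell^{5/2}(K^{-1/3}+N^{-1/5})\ge1/2$. Also $\|\nabla\Phi_L(\theta_0)\|^2\le2L(\sup\Phi_L-\Phi_L(\theta_0))\le2L^2$, so $\|\nabla J_L(\theta_0)\|\le ZG+\sqrt2L$. The bound follows again. ∎

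### A.4 Proof of Theorem 3

We change only step 2 of Algorithm 1. Let $\Pi$ be the orthogonal projection onto the span of the first $k\le n$ scores sampled in step 1. Draw $v\sim\mathcal N(0,I_d)$. Deploy $f_{\theta+\delta\Pi v}$ and $f_\theta$ for $n$ episodes each, and let $Y$ be the difference of their average returns divided by $\delta$.

We use Maurey's sampling argument. The average of $z_\theta\psi_\theta$ over the $k$ samples lies in the range of $\Pi$, and it is unbiased for $\nabla J$ by Theorem 1(a). Hence

$$
\mathbb E\|(I-\Pi)\nabla J\|^2\le Z^2G^2/k .
$$

The error $Y-\langle v,\nabla J\rangle$ is a sum of three terms:

- the projection error $-\langle v,(I-\Pi)\nabla J\rangle$;
- a remainder of size at most $C\delta\|\Pi v\|^2$, by Theorem 1(b);
- centered noise of conditional variance at most $2H^2/(n\delta^2)$.

By (9) and $\mathbb E\|\Pi v\|^8=O(k^4)$,

$$
\|Y-\langle v,\nabla J\rangle\|_*\le C\big(k^{-1/2}+\delta k+\delta^{-1}n^{-1/2}\big).
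$$

For an integer $m\ge1$, take $k=m^2$, $\delta=m^{-3}$, $n=m^8$, and $T=m^3$. Lemma 3 gives $\mathbb E\|\nabla J_L(\hat\theta)\|\le C/m$, using $3m^3$ deployments and $3m^{11}$ episodes. Choose $m=\lceil C/\epsilon\rceil$. ∎

### A.5 Proof of Theorem 4

Symbols introduced in this subsection are local to it, and all constants are absolute. Let $\sigma(t)=1/(1+e^{-t})$. We use the elementary bounds

$$
|\sigma''|,\ |\sigma'''|\le\sigma'\le\sigma,\qquad \sigma'(t)\le e^{-|t|},\qquad \sum_{j\in\mathbb Z}\sigma'(t-j)\le5/4 .
$$

It suffices to construct policy classes whose log-probabilities have first and second derivatives bounded by absolute constants. Rescaling $\theta$ then gives $G=L=1$ and affects only $c_0$. It also suffices to prove the lower bound for the largest of the three terms.

#### The participation game

Fix a finite set $\mathcal X$ of states and a function $r:\mathcal X\times\mathcal A\to[-1,1]$. At the initial state, the follower chooses $b\in\{0,1\}$ and the leader receives $b$.

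- If $b=0$, the follower receives $1/4$, and the game enters an absorbing state.
- If $b=1$, the game moves to a uniform state $s\in\mathcal X$. There the follower receives $(1+r(s,a))/2$ whatever its own action, and the game enters the absorbing state.

All other rewards are zero, and $\kappa$ is uniform. Put

$$
F(f):=\mathbb E_{s\sim\mathrm{Unif}(\mathcal X),\,a\sim f(\cdot|s)}\big[r(s,a)\big]\in[-1,1].
$$

The follower's two initial action values are $1/4$ and $(1+F(f))/4$. Since $\beta=1/4$, its best response participates with probability $\sigma(F(f))$. Therefore

$$
J(f)=\sigma(F(f)).
$$

At all other states, the best response is uniform. Given $f$ and the participation bit, the law of the rest of the episode does not depend on $r$. Outside $\mathcal X$, we take $f_\theta$ to be uniform.

#### The term $\zeta$

Let $\mathcal X=\{1,2\}$, $\mathcal A=\{\pm1\}$, $\theta\in\mathbb R$, and $\Phi_L=0$. Under $f_\theta$, the action has mean $\frac12\sin\theta$ at state 1 and $\frac12\cos\theta$ at state 2. Let $r(s,a)=\zeta a\,\mathbf 1\{s=s^*\}$ with $s^*$ unknown.

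A follower that always plays uniformly is $\zeta$-accurate for every deployment and reveals nothing about $s^*$. The two possible objectives are $\sigma(\frac\zeta4\sin\theta)$ and $\sigma(\frac\zeta4\cos\theta)$. At every $\theta$, the absolute values of their derivatives sum to at least $\sigma'(1)\zeta/4$. This proves the $\Omega(\zeta)$ bound.

From now on, the follower is exact.

#### The hard family

Fix an integer $m\ge2$ and put $k=m^2$. There is a set $\mathcal C\subset\{\pm1/m\}^k$ of unit vectors with pairwise distances at least $1$ and $|\mathcal C|\ge e^{k/8}$. Indeed, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube by Hoeffding's inequality, so a greedy packing suffices.

The secret is $c=(c_1,\dots,c_m)\in\mathcal C^m$. Let $\mathcal W=\bigcup_{j=0}^{m-1}\mathcal C^j$, including the empty word. The states in $\mathcal X$ are the pairs

$$
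s=(i,\xi)\in\{1,\dots,k\}\times\{\pm1\}^{\mathcal W}.
$$

The leader has a null action, for which $r_c=0$, and actions $(j,\iota,e)$ with $0\le j<m$, $\iota\in\{0,1\}$, and $e=\pm1$. For these, let

$$
r_c\big(s,(j,0,e)\big)=e\,\xi_{c_{\le j}},\qquad r_c\big(s,(j,1,e)\big)=e\,\xi_{c_{\le j}}\,m\,c_{j+1}(i).
$$

We write $F_c$ for the resulting function $F$.

The parameter is $\theta=(x,y_1,\dots,y_m)\in\mathbb R\times(\mathbb R^k)^m$, with $\theta_0=0$. Define

$$
U(y_l)=\sqrt{1+\|y_l\|^2},\qquad \chi_w=\big(1-4\|y_{\le j}-w\|^2\big)_+^3\quad(w\in\mathcal C^j),\qquad \Xi_j=\sum_{w\in\mathcal C^j}\xi_w\chi_w .
$$

For fixed $j$, at most one $\chi_w$ is nonzero at any point. Hence $|\Xi_j|\le1$, and $\Xi_j$ is twice continuously differentiable with bounded first and second derivatives. The policy class is

$$
\begin{aligned}
f_\theta\big((j,0,e)\mid s\big)&=\frac1{8m}\Big[1+\frac e8\,\Xi_j\Big(3\sigma(x-j)+\frac{\sigma'(x-j)}{U(y_{j+1})}\Big)\Big],\\
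f_\theta\big((j,1,e)\mid s\big)&=\frac{\sigma'(x-j)}8\Big[1+\frac e8\,\Xi_j\,\frac{y_{j+1}(i)}{U(y_{j+1})}\Big].
\end{aligned}
$$

The null action has the remaining probability $\frac34-\frac14\sum_j\sigma'(x-j)\ge\frac7{16}$.

Each bracket lies in $[1/2,3/2]$. The brackets, the null probability, and $\log\sigma'$ all have bounded first and second derivatives. Thus $\|\nabla\log f_\theta\|$ and $\|\nabla^2\log f_\theta\|$ are bounded pointwise, uniformly in $m$.

Put $\lambda_0=\sigma'(1)/32$, $\delta=\lambda_0\sigma'(1)/4$, and $R(y_l)=(\|y_l\|-1)_+^2$. The regularizer is

$$
\Phi_L(\theta)=-\frac1m\Big(\delta\sqrt{1+x^2}+\sum_{l=1}^mR(y_l)\Big).
$$

It has a $1$-Lipschitz gradient and is maximized at $0$. Neither $f_\theta$ nor $\Phi_L$ depends on $c$.

**Lemma 4 (Stationary points reveal the secret).** *There is an absolute constant $\eta\in(0,1]$ such that $\|\nabla J_L(\theta)\|\le\eta/m$ implies $\|y-c\|<1/2$.*

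*Proof.* For $0\le j\le m$, write $D_j=\|y_{\le j}-c_{\le j}\|$ and $\chi_j=(1-4D_j^2)_+^3$. Then $1=\chi_0\ge\chi_1\ge\dots\ge\chi_m$. The signs $\xi_w$ are orthonormal, so a direct computation gives

$$
F_c(f_\theta)=\frac{\Psi}{32m},\qquad \Psi:=\sum_{j=0}^{m-1}\chi_jh_j,\qquad h_j:=3\sigma(x-j)+\sigma'(x-j)\,\phi_{j+1},\qquad \phi_l:=\frac{1+\langle c_l,y_l\rangle}{U(y_l)} .
$$

Since $|\phi_l|\le\sqrt2$, we have $h_j\ge\sigma'(x-j)$ and $\sigma'(x-j)\le\partial_xh_j\le5\sigma'(x-j)$. Also,

$$
m\nabla J_L=\lambda\nabla\Psi+m\nabla\Phi_L,\qquad \lambda:=\sigma'(F_c(f_\theta))/32\in[\lambda_0,1].
$$

Assume that $\|m\nabla J_L\|\le\eta$, and put $p_j=\chi_j\sigma'(x-j)$.

*Step 1: derivatives in $y$.* Let $d_l$ be the vector equal to $c_l-y_l$ in block $l$ and zero elsewhere. We have

$$
\langle\nabla\chi_j,d_l\rangle\ge\chi_j\|d_l\|^2\,\mathbf 1\{l\le j\},\qquad
\langle\nabla\phi_l,d_l\rangle\ge\frac{\|d_l\|^2}{U(y_l)^3},\qquad
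\langle m\nabla\Phi_L,d_l\rangle\ge R(y_l).
$$

The first inequality follows by differentiation. The second follows from $\nabla\phi_l=\nabla^2U(y_l)(c_l-y_l)$ and $\nabla^2U\succeq U^{-3}I$. The third follows from the convexity of $R$ and $R(c_l)=0$.

Thus every term of $\langle m\nabla J_L,d_l\rangle$ is nonnegative. In particular, $R(y_l)\le\eta\|d_l\|\le\|y_l\|+1$. This forces $\|y_l\|\le3$, and hence $U(y_l)^3\le32$.

Now use the direction $d_1+\dots+d_{j+1}$, which has norm $D_{j+1}$, and keep only the contribution of $\chi_jh_j$:

$$
\eta D_{j+1}\ge\lambda_0p_j\big(D_j^2+\|d_{j+1}\|^2/32\big)\ge\lambda_0p_jD_{j+1}^2/32 . \tag{12}
$$

Suppose, for a contradiction, that $\chi_m<1/2$. Let $j_*<m$ be the last index with $\chi_{j_*}\ge1/2$. For $j_*\le j<m$, we have $1-12D_{j+1}^2\le\chi_{j+1}<1/2$, so $D_{j+1}>1/5$. By (12),

$$
p_j\le\eta':=160\eta/\lambda_0\qquad(j_*\le j<m). \tag{13}
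$$

*Step 2: the derivative in $x$.* With $S=\sum_{j<m}p_j$,

$$
\lambda_0S-\frac{\delta x}{\sqrt{1+x^2}}\ \le\ m\,\partial_xJ_L\ \le\ 5S-\frac{\delta x}{\sqrt{1+x^2}} .
$$

If $x<-1$, then $m\,\partial_xJ_L\ge\delta/\sqrt2$.

If $-1\le x\le j_*$, some $j\le j_*$ has $|x-j|\le1$. Then $S\ge\sigma'(1)/2$, and $m\,\partial_xJ_L\ge\delta$.

If $x>j_*$, then (13) gives $\sigma'(x-j_*)\le2\eta'$. For small $\eta$, this forces $x\ge1$. For $j<j_*$, it also gives $p_j\le\sigma'(x-j)\le2\eta'$. Hence, for every $j$,

$$
p_j\le\min\{2\eta',e^{-|x-j|}\}\le\sqrt{2\eta'}\,e^{-|x-j|/2}.
$$

It follows that $S=O(\sqrt\eta)$, and so $m\,\partial_xJ_L\le-\delta/2$ for small $\eta$.

For a sufficiently small absolute constant $\eta$, each case contradicts $|m\,\partial_xJ_L|\le\eta$. Therefore $\chi_m\ge1/2$, which implies $D_m<1/2$. ∎

#### Information available to the leader

Each episode can be generated from the deployed policy, the participation bit, and an independent seed whose law does not depend on $c$. Condition on these seeds and on the leader's own randomness. By adding unused episodes to the last deployment, we may assume that there are exactly $N$.

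The policy $f_t$ used in episode $t$ is now a function of the earlier bits $b_{<t}$, and the output is a function of $b\in\{0,1\}^N$. Let $P_c$ be the law of $b$. Under $P_c$, the conditional logit of $b_t$ is $F_c(f_t)$.

**Lemma 5.** *The sum $\mathfrak S:=\sum_b\max_cP_c(b)$ satisfies*

$$
\log\mathfrak S\le1+\min\Big\{K\log(2N+1),\ \sqrt{mN}+m\log(2m^2N^3+1)\Big\}.
$$

*Proof.* A rule that predicts a logit for $b_t$ from $b_{<t}$ defines a probability law $Q$ on $\{0,1\}^N$. Suppose that a fixed family of $A$ rules contains, for every pair $(c,b)$, a rule with $P_c(b)\le e^\rho Q(b)$. Summing over $b$ then gives $\mathfrak S\le Ae^\rho$. We construct two such families. Both use the fact that the log-probability of a bit is $1$-Lipschitz in its logit.

*Deployments.* A rule assigns to each of the at most $K$ deployments a logit in $[-1,1]$ that is a multiple of $1/N$. There are $(2N+1)^K$ rules. For each $(c,b)$, rounding the true logits gives a rule with $\rho=1$.

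*Episodes.* Let $\Delta^t_{j\iota}(s)=f_t((j,\iota,+1)|s)-f_t((j,\iota,-1)|s)$. For $w\in\mathcal C^j$, define a scalar $a_t(w)$ and a vector $u_t(w)\in\mathbb R^k$ by

$$
a_t(w)=\mathbb E_{i,\xi}\big[\xi_w\Delta^t_{j0}(i,\xi)\big],\qquad u_t(w)(i)=\frac1m\,\mathbb E_\xi\big[\xi_w\Delta^t_{j1}(i,\xi)\big].
$$

These quantities are determined by $b_{<t}$, and

$$
F_c(f_t)=\sum_{j=0}^{m-1}\Big(a_t(c_{\le j})+\big\langle u_t(c_{\le j}),c_{j+1}\big\rangle\Big). \tag{14}
$$

Bessel's inequality and $k=m^2$ give

$$
\sum_{w\in\mathcal W}\big(a_t(w)^2+\|u_t(w)\|^2\big)\le\mathbb E_s\sum_{j,\iota}\Delta^t_{j\iota}(s)^2\le1 . \tag{15}
$$

Call $w$ *heavy at time $t$* if its term in (15) is at least $1/(2m^2N^2)$. At most $2m^2N^2$ words are heavy at any time. If $c_{\le j}$ is not heavy, its term in (14) has absolute value at most $1/(mN)$.

For each $j<m$, a rule specifies either "never" or a time and a rank. At that time, the rule recovers the word $w_j$ of that rank among the heavy words of length $j$, listed in a fixed order. Invalid ranks are ignored. There are at most $(2m^2N^3+1)^m$ rules.

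At time $t$, let $A_t$ be the sum of $a_t(w_j)$ over the words recovered so far. Let $z_t\in(\mathbb R^k)^m$ have block $j+1$ equal to $u_t(w_j)$ if $w_j$ has been recovered, and zero otherwise. By (15), $\|z_t\|\le1$. The rule predicts the logit $A_t+\langle z_t,\hat c_t\rangle$, where

$$
\hat c_1=0,\qquad \hat c_{t+1}=\hat c_t-\alpha\nabla\mathcal L_t(\hat c_t),\qquad \alpha=\sqrt{m/N}.
$$

Here $\mathcal L_t(c')$ is the negative log-probability of $b_t$ under the logit $A_t+\langle z_t,c'\rangle$. It is convex and $1$-Lipschitz, so

$$
\mathcal L_t(\hat c_t)-\mathcal L_t(c)\le\frac{\|\hat c_t-c\|^2-\|\hat c_{t+1}-c\|^2}{2\alpha}+\frac\alpha2 .
$$

Since $\|c\|^2=m$, these differences sum to at most $\sqrt{mN}$ for every bit sequence.

Given $(c,b)$, choose the rule that recovers each $c_{\le j}$ at the first time it is heavy. Every omitted term of (14) is then at most $1/(mN)$ in absolute value. Hence

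$$
\big|F_c(f_t)-A_t-\langle z_t,c\rangle\big|\le1/N\qquad\text{for all }t .
$$

For this rule, $\log(P_c(b)/Q(b))\le\sqrt{mN}+1$, as required. ∎

#### Completing the proof

Draw $c$ uniformly from $\mathcal C^m$. Any guess $\hat c(b)$ is correct with probability

$$
|\mathcal C|^{-m}\sum_bP_{\hat c(b)}(b)\le e^{-m^3/8}\,\mathfrak S .
$$

Let $m$ be the least integer $m\ge m_0$ such that $m^5\ge256N$ or $m^3\ge16K\log(2N+1)$. In either case, Lemma 5 gives

$$
\log\mathfrak S\le m^3/16+O(m\log m).
$$

For a sufficiently large absolute constant $m_0$, the success probability is therefore at most $1/2$. This remains true after averaging over the conditioned randomness.

Apply this to the guess that rounds the $y$-component of $\hat\theta$ to the nearest element of $\mathcal C^m$. Distinct elements are at distance at least $1$. By Lemma 4, the guess is correct whenever $\|\nabla J_L(\hat\theta)\|\le\eta/m$. Hence some $c$ satisfies

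$$
\mathbb E\|\nabla J_L(\hat\theta)\|\ge\frac{\eta}{2m}=\Omega\Big(\max\big\{N^{-1/5},\,(K\log N)^{-1/3}\big\}\Big).
$$

Together with the $\Omega(\zeta)$ bound, this proves Theorem 4. ∎
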